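\documentclass[11pt]{amsart}
\usepackage[totalwidth=450pt,totalheight=630pt,centering]{geometry}
\usepackage{enumitem}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Maximal probabilities of Wilcoxon distributions]{Maximal probabilities of Wilcoxon distributions\\ and of their convolution powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the total of $r$ independent samples of size $n\le\ell/2$, each drawn without replacement from $\{0,\ldots,\ell-1\}$. We show that its maximal probability is less than the maximum of the normal density with the same variance, except in two infinite families with $rn=2$ and in three sporadic cases. The bound is asymptotically sharp as $rn\to\infty$.
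\end{abstract}

\maketitle

For $\ell,n\in\N:=\{1,2,3,\ldots\}$ with $n<\ell$, let $\W_{\ell,n}$ be the law of the sum of $n$ numbers drawn at random without replacement from $\{0,\ldots,\ell-1\}$. Up to a shift, this is the null distribution of the Wilcoxon rank sum statistic. Its generating function is a normalized Gaussian binomial coefficient,
\begin{equation}\label{gf}
 \sum_{k\in\Z}\W_{\ell,n}(\{k\})\,q^k\,=\,q^{n(n-1)/2}\binom{\ell}{n}^{-1}\binom{\ell}{n}_{\!q},
 \qquad
 \binom{\ell}{n}_{\!q}\,:=\,\prod_{j=1}^n\frac{1-q^{\ell-n+j}}{1-q^j},
\end{equation}
see \cite[Chapter 3]{And}, and its variance is $n(\ell-n)(\ell+1)/12$. Replacing $n$ by $\ell-n$ only shifts the distribution, so we assume throughout that $n\le\ell/2$. For $r\in\N$, let
\[
 c_{\ell,n,r}\,:=\,\max_{k\in\Z}\,\W_{\ell,n}^{*r}(\{k\})
\]
be the maximal probability of the $r$th convolution power.

The law $\W_{\ell,1}$ is uniform, and its powers describe sampling with replacement. Mattner and Roos \cite{MR} proved that $c_{\ell,1,r}$ is less than its normal approximation unless $r=2$ and $\ell\ge5$. Here we ask whether the normal approximation remains an upper bound when the draws are made without replacement, and we give a complete answer.

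\begin{theorem}
Let $\ell,n,r\in\N$ with $n\le\ell/2$. Then
\begin{equation}\label{main}
 c_{\ell,n,r}\,<\,\sqrt{\frac{6}{\pi\,r\,n\,(\ell-n)(\ell+1)}}
\end{equation}
except in the following cases, in each of which the opposite strict inequality holds:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $n=1$, $r=2$, and $\ell\ge5$;
\item $n=2$, $r=1$, and $\ell$ is even or $\ell\ge25$;
\item $(\ell,n,r)$ is one of $(4,2,2)$, $(7,3,1)$, $(10,4,1)$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks.}
\begin{enumerate}[label=\textbf{(\alph*)},ref=(\alph*),wide]

\item\label{sharp}
The right-hand side of \eqref{main} is $1/(\sigma\sqrt{2\pi})$, where $\sigma^2$ is the variance of $\W_{\ell,n}^{*r}$. Let $rn\to\infty$, with $\ell\ge2n$ varying arbitrarily. Then $\W_{\ell,n}^{*r}$ is asymptotically normal, see \cite{MW} for $r=1$ and Lemma~\ref{major} below in general. An interval of length $\eta\sigma$ around the mean has probability at most $(\eta\sigma+1)\,c_{\ell,n,r}$. Taking $\eta$ small gives $\liminf\sigma c_{\ell,n,r}\ge1/\sqrt{2\pi}$. So the two sides of \eqref{main} are asymptotically equivalent as $rn\to\infty$, uniformly in $\ell$.

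\item\label{noexc}
The exceptional values of $c_{\ell,n,r}$ are $1/\ell$ in case (i), $1/(\ell-1)$ for even $\ell$ and $1/\ell$ for odd $\ell$ in case (ii), and $2/9$, $1/7$, $3/35$ in case (iii). Checking these values, and using $(\ell-n)(\ell+1)>\ell^2/2$ otherwise, we obtain two bounds that hold for all $\ell,n,r\in\N$ with $n\le\ell/2$:
\begin{align}
 c_{\ell,n,r}\,&\le\,\sqrt{\frac{56}{25\,r\,n\,(\ell-n)(\ell+1)}},\label{cor1}\\
 c_{\ell,n,r}\,&<\,\frac{\sqrt{12/\pi}}{\ell\,\sqrt{rn}}.\label{cor2}
\end{align}
Both constants are optimal already for $r=1$. Equality holds in \eqref{cor1} for $(\ell,n,r)=(6,2,1)$, and for \eqref{cor2} we may let $\ell=2n\to\infty$ in Remark~\ref{sharp}.

\item
Order the $n$-element subsets of a set of $\ell$ real numbers by comparing their $j$th smallest elements for every $j$. Stanley \cite{Sta} proved that the resulting poset $L(\ell-n,n)$ is rank-symmetric, rank-unimodal and strongly Sperner. The conjunction of these properties is preserved under products \cite{PSS}. In particular, no antichain in $L(\ell-n,n)^r$ is larger than the largest rank level.

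Now let $X$ be the total of $r$ independent samples of size $n$, each drawn without replacement from some set of $\ell$ distinct real numbers. The outcomes with a given total form an antichain, so
\[
 \mathbb P(X=x)\,\le\,c_{\ell,n,r}\qquad(x\in\R).
\]
Thus our upper bounds apply to arbitrary populations without ties. For $r=1$, Berger, Berkowitz, Devlin and Vu \cite[Lemma 1.8]{BBDV} proved $\mathbb P(X=x)\le K/(\ell\sqrt n)$ with an unspecified constant $K$. By \eqref{cor2}, the least admissible $K$ is $\sqrt{12/\pi}$. For a related bound modulo a prime, see Pham and Sauermann \cite[Theorem 1.3]{PS}.

\item
For $r=1$ and $m=\ell-n$, the theorem concerns the largest coefficient of $\binom{m+n}{n}_q$, which is the width of $L(m,n)$. If $3\le n\le m$, then this number is less than
\[
 \binom{m+n}{n}\sqrt{\frac{6}{\pi\,mn\,(m+n+1)}}
\]
unless $(n,m)$ is $(3,4)$ or $(4,6)$. For $m$ and $n$ of the same order of magnitude, the corresponding asymptotic formula is due to Tak\'acs \cite{Tak}. Further local limit theorems were obtained by Canfield, Janson and Zeilberger \cite{CJZ} and by Melczer, Panova and Pemantle \cite{MPP}. Stanley and Zanello \cite{SZ} treat fixed $n$. These results are asymptotic, and we know of no earlier proof of \eqref{main} for all parameters outside an explicit set.

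\item
We take the case $n=1$ of the theorem from \cite{MR}. Lemma~\ref{major}, which treats the Fourier integral near the origin, is a direct adaptation of an estimate in that paper. The rest of the integral needs a different argument, since for $r=1$ the characteristic function is not a high power and has secondary peaks at roots of unity. We control these by a cycle index expansion, a device used for sums over distinct coordinates by Li and Wan \cite{LW}. The proof leaves finitely many elementary computations, which are recorded in Tables~\ref{ratios} and~\ref{values}.
\end{enumerate}
\medskip

The proof rests on three lemmas. From now on let $n\ge2$, and put
\[
 m:=\ell-n\ge n,\qquad L:=m+1,\qquad C:=\binom{\ell}{n},\qquad V:=nm(\ell+1),
\]
\[
 p:=C^r\,c_{\ell,n,r},\qquad b:=C^r\sqrt{\frac{6}{\pi rV}},\qquad
 \eps_k:=\frac{3}{20\,k}-\frac{21}{160\,k^2}\quad(k\in\N).
\]
Thus $p$ is the largest coefficient of the $r$th power of $\binom{\ell}{n}_q$, and \eqref{main} reads $p<b$. Note that $b$ is irrational, and that $k\eps_k$ is positive and increases with $k$. Let $\mu$ be the uniform probability measure on $[0,\pi/2]$. Substituting $q=\ee^{2\ii t}$ in \eqref{gf}, we get by Fourier inversion
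\begin{equation}\label{fourier}
 p\,\le\,\int|G|^r\dd\mu,\qquad\text{where}\quad
 G(t)\,:=\,\ee^{-\ii nmt}\binom{\ell}{n}_{\!q}\,=\,\prod_{j=1}^n\frac{\sin((m+j)t)}{\sin(jt)}.
\end{equation}
We also use Sylvester's theorem that the symmetric coefficient sequence of $\binom{\ell}{n}_q$ is unimodal, see e.g.\ \cite{Sta}.

\begin{lemma}\label{major}
We have $\int_0^{\pi/\ell}|G|^r\dd\mu\le(1-\eps_{rn})\,b$. Moreover, $\W_{\ell,n}^{*r}$ is asymptotically normal as $rn\to\infty$.
\end{lemma}

\begin{proof}
For $|x|<\pi$ we have $\log(x/\sin x)=\sum_{k\ge1}\beta_kx^{2k}$, with all $\beta_k>0$, $\beta_1=1/6$ and $\beta_2=1/180$. Hence, for $|t|<\pi/\ell$,
\begin{equation}\label{series}
 \Big(\frac{G(t)}{C}\Big)^r=\,\exp\Big(-r\sum_{k\ge1}\beta_kV_k\,t^{2k}\Big),
 \qquad V_k:=\sum_{j=1}^n\big((m+j)^{2k}-j^{2k}\big).
\end{equation}
Here $V_1=V$, and $V_2\ge\sum_j((m+j)^2-j^2)^2\ge V^2/n$ by the Cauchy--Schwarz inequality. With $x:=t\sqrt{rV/3}$, it follows that
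\[
 \Big(\frac{G(t)}{C}\Big)^r\le\,\exp\Big(-\frac{x^2}2-\frac{x^4}{20\,rn}\Big)
 \,\le\,\ee^{-x^2/2}\Big(1-\frac{x^4}{20\,rn}+\frac{x^8}{800\,(rn)^2}\Big).
\]
The last expression is positive for all $x$. Integrating it over $[0,\infty[$, with the normal moments $3$ and $105$, gives the first claim.

Further, $V_k\le k\ell^{2k-2}V$ and $(\ell t)^2\le6x^2/(rn)$. So for fixed $x$, \eqref{series} tends to $\ee^{-x^2/2}$ as $rn\to\infty$. This gives the second claim, and the argument is also valid for $n=1$.
\end{proof}

\begin{lemma}\label{middle}
We have
\[
 \int_{\pi/\ell}^{\pi/(n+1)}|G|^r\dd\mu\,\le\,
 M:=\frac1n\Big(\frac{2^{n-1}}{\sqrt n}\Big)^{r}
 \Big(\frac1{rn-1}\Big(\frac{\ell}{2n}\Big)^{rn-1}+\frac{n-1}{n+1}\Big).
\]
\end{lemma}

\begin{proof}
On $]0,\pi/n[$ we have $|G|\le1/S$, where $S(t):=\prod_{j=1}^n\sin(jt)$. Put $t_0:=\pi/(2n)$, so that $\pi/\ell\le t_0<\pi/(n+1)$. The identity $\prod_{j=1}^{k-1}\sin(j\pi/k)=k/2^{k-1}$ yields
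\[
 S(t_0)=\frac{\sqrt n}{2^{n-1}}\,\le\,\frac{n+1}{2^n}=S\Big(\frac{\pi}{n+1}\Big).
\]
Since $S$ is log-concave, $S\ge S(t_0)$ on $[t_0,\pi/(n+1)]$. This interval has $\mu$-measure $(n-1)/(n(n+1))$. Since $S(t)/t^n$ decreases, $S(t)\ge S(t_0)(t/t_0)^n$ on $[\pi/\ell,t_0]$. Integrating the resulting two bounds for $|G|^r$ proves the lemma.
\end{proof}

For the remaining interval we use the cycle index polynomials $h_k=h_k(a_1,a_2,\ldots)$, defined by
\begin{equation}\label{cycle}
 \sum_{k\ge0}h_kx^k=\exp\Big(\sum_{j\ge1}\frac{a_jx^j}{j}\Big),
 \qquad\text{that is,}\qquad h_0=1,\quad k\,h_k=\sum_{j=1}^ka_jh_{k-j}.
\end{equation}
They have nonnegative coefficients. Also, $h_n$ is the sum of the coefficients of $x^0,\ldots,x^n$ in $\exp(\sum_j(a_j-1)x^j/j)$. So if all $a_j\ge1$, then
\begin{equation}\label{cauchy}
 h_n\,\le\,x^{-n}\exp\Big(\sum_{j\ge1}\frac{(a_j-1)x^j}{j}\Big)\qquad(0<x\le1).
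\end{equation}
Taking logarithms in the $q$-binomial theorem $\sum_{k\ge0}\binom{m+k}{k}_qx^k=\prod_{\nu=0}^m(1-xq^\nu)^{-1}$ shows that
\begin{equation}\label{Gh}
 G=h_n(D_1,D_2,\ldots),\qquad\text{where}\quad
 D_j(t):=\sum_{\nu=0}^m\ee^{\ii(2\nu-m)jt}=\frac{\sin(Ljt)}{\sin(jt)}.
\end{equation}

\begin{lemma}\label{minor}
Let $T\subset[0,\pi/2]$ be an interval, let $\tau:=\mu(T)$, and let $F\subset\N$. For $j\in F$, let $a_j$ be a constant with $|D_j|\le a_j$ on $T$. Define the polynomial $H(y):=h_n(a_1,a_2,\ldots)$ by putting $a_j:=y$ for $j\notin F$. Then
\begin{align}
 \int_T|G|\dd\mu\,&\le\,\frac{H(L)}L+\big(\sqrt{\tau L}-1\big)H(1)&&\text{if }\tau L\ge1,\label{minor1}\\
 \int_T|G|^r\dd\mu\,&\le\,H(L)^{r-1}\Big(\frac{H(L)}L+\tau H(0)\Big)&&\text{if }r\ge2.\label{minor2}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{Gh}, on $T$ we have $|G|\le\sum_\lambda w_\lambda f_\lambda$ with finitely many terms. Here each $f_\lambda$ is a product of $k=k(\lambda)\ge0$ functions $|D_j|$, the weights $w_\lambda$ are nonnegative, and $\sum_\lambda w_\lambda y^{k(\lambda)}=H(y)$. For every $j$ we have $|D_j|\le L$ and $\int D_j^2\dd\mu=L$.

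Put $u:=\sqrt{\tau L}$ and suppose that $u\ge1$. By the Cauchy--Schwarz inequality, $\int_Tf_\lambda\dd\mu$ is at most $L^{k-1}$ if $k\ge2$, and at most $u$ if $k=1$. If $k=0$, it equals $u^2/L$, which is at most $1/L+u-1$ because $u+1\le\sqrt L+1\le L$. In every case the integral is at most $L^{k-1}+u-1$, and \eqref{minor1} follows.

For $r\ge2$, Jensen's inequality gives
\[
 |G|^r\le H(L)^{r-1}\sum_\lambda w_\lambda L^{k}\,(f_\lambda/L^{k})^r\qquad\text{on }T.
\]
The integral of $(f_\lambda/L^k)^r$ over $T$ equals $\tau$ if $k=0$ and is at most $1/L$ otherwise. This proves \eqref{minor2}.
\end{proof}

\begin{proof}[Proof of the theorem]
The case $n=1$ is the theorem of \cite{MR}, so let $n\ge2$. By \eqref{fourier} and Lemma~\ref{major}, a sufficient condition for $p<b$ is
\begin{equation}\label{suff}
 \int_{\pi/\ell}^{\pi/2}|G|^r\dd\mu\,<\,\eps_{rn}\,b.
\end{equation}

\emph{An upper bound $E$ for the integral in \eqref{suff}.}
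If $r\ge2$, we apply \eqref{minor2} on $[\pi/(n+1),\pi/2]$ with $F=\{1\}$. Together with Lemma~\ref{middle}, this gives the bound
\begin{equation}\label{E2}
 E:=M+R(L)^{r-1}\Big(\frac{R(L)}L+\frac{n-1}{n+1}\,R(0)\Big),
 \qquad R(y):=h_n\Big(\frac1{\sin\frac{\pi}{n+1}},y,y,\ldots\Big).
\end{equation}

If $r=1$, we define $E$ only for $n\ge5$ and $m\ge12$, and we split the interval at $5\pi/12$. The part $[\pi/(n+1),5\pi/12]$ has measure $\tau_n:=\frac56-\frac2{n+1}$. Since $|D_j(t)|\le1/|\sin(jt)|$, and $\sin x\ge3x/\pi$ on $[0,\pi/6]$, we have there
\[
 |D_1|\le A:=\frac{n+1}3,\qquad|D_2|\le B:=\max\Big\{2,\frac{n+1}6\Big\}.
\]
The part $[5\pi/12,\pi/2]$ has measure $1/6$, and there $|D_1|\le1.04$ and $|D_3|\le1.42$. Put
\[
 P(y):=h_n(A,B,y,y,\ldots),\qquad Q(y):=h_n(1.04,\,y,\,1.42,\,y,y,\ldots).
\]
By \eqref{cauchy} with $x=1$, we have $P(1)\le\ee^{A+(B-3)/2}$ and $Q(1)\le\ee^{0.18}<1.2$. So Lemma~\ref{middle} and \eqref{minor1} give the bound
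\begin{equation}\label{E1}
 E:=M+\frac{P(L)+Q(L)}L+\big(\sqrt{\tau_nL}-1\big)\,\ee^{A+(B-3)/2}+1.2\,\big(\sqrt{L/6}-1\big).
\end{equation}

In either case, put $\rho:=E/(\eps_{rn}b)$, so that $\rho<1$ implies \eqref{suff}. Evaluating \eqref{E2} and \eqref{E1} by the recursion in \eqref{cycle} gives Table~\ref{ratios}. For example, for $r=1$ and $(n,m)=(5,19)$ we find $M<12.83$, $P(20)=36.6$ and $Q(20)<68.1$. Hence $E<28.8$, while $\eps_5b>29.8$.

\begin{table}[ht]
\caption{Upper bounds for $\rho$.}\label{ratios}
\small
\begin{tabular}{c|cccccccccc}
\hline
$r$&1&1&1&1&1&1&1&1&1&1\\
$n$&5&6&7&8&9&10&11&12&13&14\\
$m$&19&15&13&13&12&12&12&12&13&14\\
$\rho<$&0.97&0.98&0.92&0.74&0.81&0.74&0.66&0.67&0.41&0.25\\
\hline
$r$&2&2&2&2&2&2&2&2&2\\
$n$&3&4&5&6&7&8&9&10&11\\
$m$&7&7&7&7&7&8&9&10&11\\
$\rho<$&0.88&0.68&0.65&0.75&0.94&0.54&0.31&0.18&0.10\\
\hline
$r$&3&3&3&3&3&4&4&4&6\\
$n$&2&3&4&5&6&2&3&4&2\\
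$m$&5&4&5&5&6&3&3&4&2\\
$\rho<$&0.93&0.92&0.41&0.51&0.22&0.99&0.90&0.29&0.69\\
\hline
\end{tabular}
\end{table}

\emph{The case $r=1$ and $m=n\ge15$.}
Here $L=n+1$, $A=L/3$ and $B=L/6$. By \eqref{cauchy} with $x=2/3$,
\begin{align*}
 P(L)&\le\tfrac13\,(\tfrac32)^n\,\big(3\ee^{-17/27}\big)^{n+1}\le0.54\cdot2.4^n,\\
 Q(L)&\le\tfrac13\,(\tfrac32)^n\,\ee^{0.834}\,\big(3\ee^{-62/81}\big)^{n+1}\le1.1\cdot2.1^n.
\end{align*}
Therefore
\[
 E\,\le\,\frac{2^{n-1}}{n^{3/2}}+\frac{0.54\cdot2.4^n+1.1\cdot2.1^n}{n+1}
 +\sqrt{n+1}\,\big(\ee^{(5n-13)/12}+1\big).
\]
For $n=15$ the right-hand side is less than $23000$, while $\eps_nb>24000$. When $n$ increases by one, the right-hand side is multiplied by at most $2.4$. The three quantities $C/4^n$, $V^{-1/3}$ and $\eps_n$ are each multiplied by at least $n/(n+1)$, so $\eps_nb$ is multiplied by at least $4\,(15/16)^{7/2}>3$. Thus $\rho<1$ whenever $r=1$ and $m=n\ge15$.

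\emph{Monotonicity in $m$.}
Fix $n$ and $r$, and regard $m\ge\max\{n,3\}$ as a real variable, with $n\ge5$ and $m\ge12$ if $r=1$. We claim that $\rho$ decreases in $m$. The inequality $m(n-1)\ge n+1$ holds and is equivalent to $\frac1{m+1}\ge\frac1{2m}+\frac1{2(\ell+1)}$. Hence
\[
 \frac{\partial}{\partial m}\log b\,=\,r\sum_{j=1}^n\frac1{m+j}-\frac1{2m}-\frac1{2(\ell+1)}\,\ge\,\frac{rn-1}{\ell}.
\]
So it suffices to show that each summand of $E$ has logarithmic derivative at most $(rn-1)/\ell$.

For $M$ this is clear. The polynomials $P$, $Q$, $R$ have degree at most $n/2$, since $a_1$ does not depend on $y$. The summands containing them are therefore nonnegative combinations of powers $L^k$ with $k\le rn/2-1$. For these, $k/L\le(rn-2)/\ell$ because $\ell\le2L$. The last two summands in \eqref{E1} are multiples of $\sqrt{\tau L}-1$ with $\tau L\ge13/6>16/9$. Their logarithmic derivatives are at most $2/L\le4/\ell\le(n-1)/\ell$. This proves the claim.

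\emph{The cases with $rn\le4$.}
If $(n,r)=(2,1)$, then $p=\lfloor\ell/2\rfloor$. So $c_{\ell,2,1}$ equals $1/(\ell-1)$ for even $\ell$ and $1/\ell$ for odd $\ell$. For even $\ell$ we get
\[
 \Big(\frac pb\Big)^2=\frac{\pi\,(\ell-2)(\ell+1)}{3\,(\ell-1)^2}\ge\frac\pi3>1.
\]
For odd $\ell$, the inequality $p<b$ means $\pi(1-\ell^{-1}-2\ell^{-2})<3$, which holds exactly for $\ell\le23$. This gives (ii).

If $(n,r)=(3,1)$, then $6G=D_1^3+3D_1D_2+2D_3$ by \eqref{Gh}. The Fourier coefficients of $D_1^3$, $D_1D_2$, $D_3$ are at most $(3L^2+1)/4$, $(L+1)/2$, $1$, respectively. With $u:=m+2$, this yields $p\le(u^2+4)/8$. Since $C=u(u^2-1)/6$ and $V=3(u^2-4)$,
\[
 \Big(\frac pb\Big)^2\le\frac{9\pi}{32}\,\frac{(u^2-4)(u^2+4)^2}{u^2(u^2-1)^2}
 \le\frac{9\pi}{32}\,\frac{u^2(u^2+4)}{(u^2-1)^2}<1\qquad(m\ge5).
\]

If $(n,r)$ is $(4,1)$ or $(2,2)$, then $p$ is the constant Fourier coefficient of $G^r$, and we have, respectively,
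\[
 24\,G=D_1^4+6D_1^2D_2+3D_2^2+8D_1D_3+6D_4,\qquad
 4\,G^2=D_1^4+2D_1^2D_2+D_2^2.
\]
The constant coefficients of $D_1^4$, $D_1^2D_2$, $D_2^2$, $D_1D_3$, $D_4$ are at most
\[
 \frac{2L^3+L}3,\qquad\frac{L^2+1}2,\qquad L,\qquad\frac{L+2}3,\qquad1.
\]
For $(n,r)=(4,1)$, put $u:=2m+5$. Then $p\le(u^3+9u+118)/288$, $C=(u^2-1)(u^2-9)/384$ and $V=u^2-25$. As $u^3\sqrt{u^2-25}\le(u^2-1)(u^2-9)$, we get
\[
 \frac pb\le\sqrt{\frac{8\pi}{27}}\,\Big(1+\frac9{u^2}+\frac{118}{u^3}\Big)<1\qquad(m\ge8).
\]
For $(n,r)=(2,2)$, put $u:=2m+3$. Then $p\le(u^3+5u+6)/48$, $C=(u^2-1)/8$ and $2V=u^2-9$. As $u^3\sqrt{u^2-9}\le(u^2-1)^2$, we get
\[
 \frac pb\le\sqrt{\frac{8\pi}{27}}\,\Big(1+\frac5{u^2}+\frac{6}{u^3}\Big)<1\qquad(m\ge5).
\]

\emph{Conclusion for $r=1$.}
The preceding steps leave only the pairs $(n,m)$ listed for $r=1$ in Table~\ref{values}. The values of $p$ in that table are obtained by expanding the product in \eqref{gf} and its powers. Since $b$ is irrational, $p<b$ is equivalent to $p\le\lfloor b\rfloor$. For $r=1$, this fails in the table exactly for $(n,m)=(3,4)$ and $(4,6)$. So the theorem is proved for $r=1$, and with it \eqref{cor1} for $r=1$.

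\begin{table}[ht]
\caption{The remaining cases. The three exceptions are in bold.}\label{values}
\small
\begin{tabular}{ccc|l}
\hline
$r$&$n$&$m$&$p$, followed by $\lfloor b\rfloor$ in parentheses\\
\hline
1&3&3, 4&3 (3), \textbf{5 (4)}\\
1&4&4--7&8 (8), 12 (12), \textbf{18 (17)}, 24 (24)\\
1&5&5--11&20 (21), 32 (33), 49 (51), 73 (75), 102 (106), 141 (146), 190 (197)\\
1&5&12--15&252 (260), 325 (336), 414 (429), 521 (539)\\
1&5&16--18&649 (670), 795 (823), 967 (1000)\\
1&6&6--10&58 (59), 94 (97), 151 (154), 227 (235), 338 (346)\\
1&6&11--14&480 (496), 676 (693), 920 (949), 1242 (1275)\\
1&7&7--12&169 (174), 289 (297), 468 (483), 734 (757), 1117 (1149), 1656 (1698)\\
1&8&8--12&526 (539), 910 (933), 1514 (1551), 2430 (2489), 3788 (3877)\\
1&9&9--11&1667 (1712), 2934 (3009), 4968 (5090)\\
1&10&10, 11&5448 (5571), 9686 (9908)\\
1&11&11&18084 (18479)\\
\hline
2&2&2--4&\textbf{8 (7)}, 16 (16), 29 (29)\\
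2&3&3--6&48 (49), 119 (122), 256 (263), 500 (513)\\
2&4&4--6&390 (399), 1070 (1097), 2592 (2652)\\
2&5&5, 6&3656 (3742), 10762 (10993)\\
2&6&6&37834 (38566)\\
3&2&2--4&38 (38), 128 (132), 351 (359)\\
3&3&3&777 (804)\\
3&4&4&22370 (22806)\\
4&2&2&196 (200)\\
5&2&2&1052 (1074)\\
\hline
\end{tabular}
\end{table}

\emph{Conclusion for $r\ge2$.}
By unimodality, the absolute values of the coefficients of $(1-q)\binom{\ell}{n}_q$ add up to $2Cc_{\ell,n,1}$. Hence $|G(t)|\sin t\le Cc_{\ell,n,1}$. Let $s$ be the maximum of $|G|/C$ on $[\pi/\ell,\pi/2]$. We have $\sin(\pi/\ell)\ge\sqrt8/\ell$ since $\ell\ge4$. So \eqref{cor1} for $r=1$, together with $\ell\le2m$, gives
\[
 s^2\,\le\,\frac{56}{25\,V}\cdot\frac{\ell^2}8\,\le\,\frac{14}{25\,n}.
\]
When $r$ increases by one, the left-hand side of \eqref{suff} is multiplied by at most $sC$, and the right-hand side by at least $(r/(r+1))^{3/2}C$. Now $s^2<8/27$ always, and $s^2<1/8$ if $n\ge5$. Thus \eqref{suff} passes from $r$ to $r+1$ whenever $r\ge2$ or $n\ge5$.

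For $n\ge12$, we have shown \eqref{suff} for $r=1$ and all $m\ge n$, so it holds for all $r$. For $n\le11$, each entry of Table~\ref{ratios} with $r\ge2$ yields \eqref{suff} for that and every larger $r$. If the entry has $m\ge3$, it does so for every larger $m$ as well. These cases, together with $n=r=2$ and $m\ge5$, leave only the triples listed for $r\ge2$ in Table~\ref{values}. Among those, $p<b$ fails only for $n=m=r=2$. This completes the list (iii).
\end{proof}

\end{document}
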